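# Contextual Tree Bandits Under Unreliable Feedback: The Price of Confidence and Robustness up to Constant Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tree-based contextual bandits have been used to assign ocean subdomains to vessels, with a bound on the expected regret under independent feedback. We ask which stronger guarantees are possible when the horizon and the smoothness constants are known. A specification lists, for each regret level, a failure probability of at most $e^{-2}$ and a convex budget on action-dependent perturbations of the feedback. We show that one explicit sum decides, up to constant factors in the regret levels, whether all these guarantees can hold at once. A deterministic algorithm attains the upper bound for arbitrary adaptive contexts. For every near-optimality dimension, the converse holds on a suitable one-dimensional action space at all large horizons. In particular, we determine the minimax regret quantiles under every $\ell_q$ budget, $1\le q<\infty$, with no logarithmic gap. The rate has a phase transition where the near-optimality dimension equals $2-q$.**

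***Index Terms*—Contextual multiarmed bandit, corrupted feedback, minimax regret, online learning, regret tails.**

## I. Introduction

A dispatcher who sends vessels through uncertain waters needs more than good average performance. A very bad campaign should be very unlikely, and biased or falsified reports should not ruin the plan. Both kinds of protection are paid for with exploration.

Zhou *et al.* [1] modeled dispatching as a contextual bandit and proposed the mission–executing–feedback (MEF) algorithm, which builds on hierarchical optimization [2], [3]. Let $d_C$ be the context dimension, $d$ the near-optimality dimension ($d_O$ in [1]), and $D=d_C+d$. For independent feedback, their Theorem 1 states an expected regret over $n$ rounds of order

$$n^{\frac34+\frac{(s+1)d}{4(d+2)}+\frac1{2d_C}} \tag{1}$$

up to logarithms, where $s\ge0$ is a tuning parameter. They leave changing feedback open.

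The benchmark for this problem is the contextual zooming bound $O(n^{1-1/(D+2)}\log n)$ of Slivkins [5], whose exponent is optimal [4], [5]. What remains is to find how reliably, and under how much perturbation, this rate can be kept. Retuning the confidence radius of [5] to a failure probability $e^{-u}$ charges $u$ to every context cell and leads to a term $n(u/n)^{1/(D+2)}$. Exp4.P [6] on a uniform grid avoids this charge, but it pays for the full dimension of the action space. Simchi-Levi *et al.* [7] determined the tradeoff between expectation and tails for finitely many arms.

Corrupted feedback was introduced by Lykouris *et al.* [8] and studied for linear rewards in [9] and [10]. The closest result is due to Kang *et al.* [11]. For Lipschitz bandits without contexts, they showed that an action-aware attack of known total size $K$ costs $n(K/n)^{1/(d+1)}$. Using their enlarged radius in every context cell leads to $n(K/n)^{1/(D+1)}$. Ye *et al.* [12] allowed contexts and general function classes, with $K$ multiplied by an eluder dimension. Zhang and Wang [13] treated smooth contextual bandits with finitely many arms under a fairness constraint.

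Our contributions are the following.

1. We characterize, up to constants, the families of confidence and robustness guarantees that one algorithm can meet simultaneously (Theorems 1 and 2).
2. We obtain the minimax regret quantiles under $\ell_q$ budgets (Corollary 1). Confidence costs $n(u/n)^{1/(d+2)}$ when $d>0$, and an $\ell_1$ budget costs $n(K/n)^{1/(d+1)}$ when $d>1$. The context dimension disappears from both exponents. For $d<1$, the cost of an $\ell_1$ budget has a new exponent that involves $d_C$.
3. When $u$ and $K$ are unknown, we obtain the optimal exponents for every target regret (Corollary 2).

The algorithm borrows the expansion threshold of [3] and the joint refinement of contexts and actions of [5]. Bonuses inversely proportional to the number of plays appear in [7], [11], and [14]. Our approach divides one such bonus among all context cells of a level and tolerates failure in a fraction of them. The converse combines the bump constructions of [4] and [5] with the indistinguishability arguments of [7], [9], and [11], applied at all scales of a single instance.

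Section II gives the model and Section III the performance metric. Section IV contains the algorithm and the two theorems. Section V derives explicit rates, and Section VI concludes.

## II. System Model

### A. Ocean Subdomains

The action space $\mathcal O$ carries a binary tree of regions $\mathcal R_{k,i}$, $1\le i\le2^k$. Here $\mathcal R_{0,1}=\mathcal O$, and $\mathcal R_{k,i}$ is the disjoint union of $\mathcal R_{k+1,2i-1}$ and $\mathcal R_{k+1,2i}$. Each region has a fixed representative $o_{k,i}\in\mathcal R_{k,i}$.

### B. Vessel Contexts

Contexts lie in $\mathcal C=[0,1]^{d_C}$, $d_C\ge1$. An unknown function $\mu:\mathcal O\times\mathcal C\to[0,1]$ gives the mean feedback. Its maximum $\mu^*(c)$ over actions is attained at $o^*(c)$, and we write $\Delta(o,c)=\mu^*(c)-\mu(o,c)$.

### C. Feedback Workflow

The horizon $n$ is known. In round $t$ a context $c_t$ arrives, which may depend on the entire past. The learner selects $o_t$ and observes

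$$y_t=\mu(o_t,c_t)+\xi_t+\kappa_t\in[0,1].$$

Conditionally on the past and on $(c_t,o_t)$, the noise satisfies $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/8}$ for all real $\lambda$. The perturbation $\kappa_t$ may depend on the past, the action, and the noise. By Hoeffding's lemma, the model of [1] is a special case with $\kappa_t=0$.

## III. Performance Metric

### A. Tree Structure and Smoothness

Let $D_o$ be a dissimilarity on $\mathcal O$. The constants $\rho\in(0,1)$, $\nu_1\ge1$, and $L_C>0$ are known. Put

$$r_k=\nu_1\rho^k,\qquad \gamma=\frac9{1-\rho},\qquad A_0=15+\gamma,\qquad A=2A_0+2.$$

*Assumption 1 (Tree):* Every $\mathcal R_{k,i}$ has $D_o$-diameter at most $r_k$.

*Assumption 2 (Smoothness):* For all $o,c,c'$, we have $|\mu(o,c)-\mu(o,c')|\le L_C\|c-c'\|$ and $\Delta(o,c)\le D_o(o^*(c),o)$.

*Assumption 3 (Near-Optimality):* There are $d\ge0$ and $C_O$ such that, for all $c$ and $k$, at most $C_Or_k^{-d}$ indices $i$ satisfy $\Delta(o_{k,i},c)\le Ar_k$.

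These follow from the hypotheses of [1], after enlarging $\nu_1$ if necessary. For Assumption 3, take the centers of the disjoint inner balls of [1] as representatives and apply its packing condition.

We use $\lesssim$ and $\asymp$ for inequalities up to factors that depend only on $\rho,\nu_1,L_C,d_C,d,C_O$, and on $q$ where it appears.

### B. Regret and Specifications

The regret is $\mathrm{Reg}=\sum_{t\le n}\Delta(o_t,c_t)$. Its expectation is the quantity bounded in [1].

A *specification* consists of a depth $H$ and, for each $0\le h\le H$, two objects:

- a number $u_h\ge2$;
- a convex function $\varphi_h:[0,\infty)\to[0,\infty]$ with $\varphi_h(0)=0<\varphi_h(r_h)$.

Let $\mathcal A_h$ be the event $\sum_t\varphi_h(|\kappa_t|)\le1$. An algorithm *meets the specification with factor $a$* if, in every environment satisfying the assumptions,

$$\mathbb P\big(\mathcal A_h\cap\{\mathrm{Reg}>a\,nr_h\}\big)\le e^{-u_h}\qquad\text{for all }h\le H. \tag{2}$$

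For example, $\varphi_h(x)=x^q/K$ is an $\ell_q$ budget. The choice $(x-x_0)_+/K$ permits a persistent bias $x_0<r_h$ together with an attack of size $K$. Taking $\varphi_h(x)=\infty$ for $x>0$ permits no perturbation.

For $k\le h\le H$, define

$$N_{k,h}=\frac{u_h}{r_k^2}+\frac1{\varphi_h(r_k)},\qquad J_{k,h}=\min\Big\{\frac{r_k}{r_h},\,r_k^{-d_C}\Big\}.$$

Informally, noise or perturbation can hide an advantage $r_k$ for $N_{k,h}$ plays. There are $J_{k,h}$ disjoint context regions in each of which missing such an advantage would cost at least $nr_h$. The *price* of the specification is

$$\Gamma=\sum_{k=0}^Hr_k^{-d}F_k,\qquad F_k=\frac{(r_kr_H)^{-d_C/2}}{r_H}+\max_{k\le h\le H}r_kN_{k,h}J_{k,h}. \tag{3}$$

The first terms of the $F_k$ contribute $\asymp r_H^{-D-1}$ to $\Gamma$.

## IV. Proposed Algorithm

### A. Algorithm Description

*1) Cells and nodes:* Let $\mathcal P_0=\{\mathcal C\}$. For $k\ge1$, let $\mathcal P_k$ be the coarsest dyadic grid on $\mathcal C$ whose cells have diameter at most $r_k/L_C$. Then $M_k=|\mathcal P_k|\asymp r_k^{-d_C}$. Both $\mu(o,\cdot)$ and $\mu^*$ vary by at most $r_k$ on a cell of level $k$. Cells of different levels are regarded as distinct.

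A *node* of level $k\le H$ is a pair $w=(B,i)$ with $B\in\mathcal P_k$ and $i\le2^k$. Its action is $o_w=o_{k,i}$ and its radius is $r_w=r_k$. For $k<H$, its children are the nodes $(B',i')$ of level $k+1$ with $B'\subseteq B$ and $i'\in\{2i-1,2i\}$. Let $T_w(t)$ and $S_w(t)$ be its number of plays and its total feedback before round $t$.

*2) Credits:* Let $m_B(t)$ count the rounds $s\le t$ with $c_s\in B$. The credit and threshold of $B\in\mathcal P_k$ are

$$b_B(t)=1+F_k\Big(r_k^{d_C}+\frac{m_B(t)}n\Big),\qquad \tau_B(t)=\frac1{r_k}\sum_{B'\in\mathcal P_{k+1},\,B'\subseteq B}b_{B'}(t), \tag{4}$$

with $\tau_B=0$ at level $H$. The node $w=(B,i)$ is *mature* in round $t$ if $T_w(t)\ge\tau_B(t)$. Since credits grow, a node can lose its maturity.

*3) Indices:* An unplayed node has index $+\infty$. Otherwise,

$$I_w(t)=\frac{S_w(t)+b_B(t)}{T_w(t)}+\begin{cases}5r_w,&w\text{ immature},\\-\gamma r_w,&w\text{ mature}.\end{cases} \tag{5}$$

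Thus a mature node remains available as a fallback when its descendants have been misled.

> **Algorithm 1: Shared-Credit Tree**
>
> For $t=1,\dots,n$:
> 1. Observe $c_t$ and update the credits and thresholds.
> 2. Call a node *active* if its cell contains $c_t$ and all its proper ancestors are mature.
> 3. Select an active node $w_t$ of largest index, play $o_{w_t}$, and record $y_t$ at $w_t$ only.

The algorithm uses neither $d$ nor $C_O$.

### B. Regret Analysis

In this subsection, $C$ denotes constants depending only on $\rho,\nu_1,L_C,d_C$. All arguments remain valid if the run ends at a stopping time before $n$. We first control the noise jointly over many nodes. Define

$$X_w^\pm=\max_{0\le t\le n}\ \sum_{s\le t:\,w_s=w}(\pm\xi_s-r_w)\ge0.$$

*Lemma 1:* Fix a sign, disjoint nonempty deterministic sets of nodes $V_1,\dots,V_m$, weights $p_i>0$, and $v>0$. With probability at least $1-e^{-v}$,

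$$8\sum_ip_i\max_{w\in V_i}r_wX_w^\pm\le\sum_ip_i(2+\ln|V_i|)+2v\max_ip_i.$$

*Proof:* Take distinct nodes $w$ and numbers $x_w\ge0$. For each node, stop the process $\exp(8r_w\sum_{s\le t:w_s=w}(\pm\xi_s-r_w))$ when it first reaches $e^{x_w}$. At most one of these processes changes in a round, so their product is a supermartingale. Hence

$$\mathbb P(8r_wX_w^\pm\ge x_w\text{ for all these }w)\le e^{-\sum x_w}.$$

Put $E_i=(8\max_{w\in V_i}r_wX_w^\pm-\ln|V_i|)_+$. For any index set $I$ and $x_i\ge0$, a union bound over the choice of one node from each $V_i$, $i\in I$, gives $\mathbb P(E_i>x_i\ \forall i\in I)\le e^{-\sum_Ix_i}$.

Let $a_i=p_i/(2\max_jp_j)\le1/2$ and write $e^{a_iE_i}=1+\int_0^\infty a_ie^{a_ix}\mathbb I\{E_i>x\}\,dx$. Expanding the product gives

$$\mathbb E e^{\sum a_iE_i}\le\prod_i\Big(1+\frac{a_i}{1-a_i}\Big)\le e^{2\sum a_i}.$$

Markov's inequality completes the proof. ∎

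Fix $h\le H$. Put $v=u_h+\ln4\le2u_h$ and $\zeta_k=r_k/\varphi_h(r_k)$ for $k\le h$. From (3) and (4),

$$\frac{M_k}{r_k}+\sum_{B\in\mathcal P_k}b_B(n)\le CF_k,\qquad \frac{u_h}{r_h}+\zeta_h\le CF_h. \tag{6}$$

Let $Z_w=\sum_{t:w_t=w}|\kappa_t|\,\mathbb I\{|\kappa_t|>r_w\}$. Let $\theta_k$ be the sum of $\varphi_h(|\kappa_t|)$ over the plays of level-$k$ nodes. By convexity, $\varphi_h(x)/x$ is nondecreasing. Therefore $\zeta_k\le\zeta_h$, and on $\mathcal A_h$ we have, for $k\le h$,

$$\sum_l\theta_l\le1,\qquad\sum_{w\text{ of level }k}Z_w\le\theta_k\zeta_k,\qquad\sum_t|\kappa_t|\le nr_h+\zeta_h. \tag{7}$$

The definitions also give, for every node and round,

$$-X_w^--Z_w-2r_wT_w(t)\le S_w(t)-\sum_{s<t:\,w_s=w}\mu(o_w,c_s)\le X_w^++Z_w+2r_wT_w(t). \tag{8}$$

Fix a point $c_B$ in every cell $B$. For $Q\in\mathcal P_h$ and $k\le h$, let $\pi_k(Q)$ be the level-$k$ node whose cell contains $Q$ and whose region contains $o^*(c_Q)$. These nodes form a path from the root. For $B\in\mathcal P_k$, let $V_B=\{\pi_k(Q):Q\subseteq B\}$, so that $|V_B|\le M_h/M_k$.

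Call $B$ *solvent* in round $t$ if

$$\max_{w\in V_B}(X_w^-+Z_w)\le b_B(t).$$

The left side does not depend on $t$, so a solvent cell stays solvent. Let $j(t)\in\{0,\dots,h\}$ be the largest $j$ such that the cells of levels $1,\dots,j$ containing $c_t$ are solvent in round $t$. Set

$$\Psi=\sum_tr_{j(t)},\qquad\Phi=\sum_tr_{w_t}.$$

*Lemma 2:* In every round, $I_{w_t}(t)\ge\mu^*(c_t)-(5+\gamma)r_{j(t)}$.

*Proof:* Let $c_t\in Q\in\mathcal P_h$, and let $w=\pi_k(Q)=(B,i)$ with $k\le j(t)$. For every $c\in B$,

$$\mu(o_w,c)\ge\mu(o_w,c_Q)-r_k\ge\mu^*(c_Q)-2r_k\ge\mu^*(c_t)-3r_k.$$

For $k\ge1$, solvency and (8) give $S_w(t)+b_B(t)\ge T_w(t)(\mu^*(c_t)-5r_k)$. For $k=0$, this holds because the right side is nonpositive.

If one of $\pi_0(Q),\dots,\pi_{j(t)}(Q)$ is immature, the first such node is active and has index at least $\mu^*(c_t)$. Otherwise $\pi_{j(t)}(Q)$ is active, and its index satisfies the claimed bound. ∎

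The next lemma charges the credits of the children to the plays of their parent.

*Lemma 3:* On every run,

$$\mathrm{Reg}\le A_0\Phi+(5+\gamma)\Psi+CF_0+\sum_t(\xi_t+\kappa_t).$$

*Proof:* Let $w=(B,i)$ be a played node of level $k$, let $t$ be its last play, and put $T=T_w(t)$. Lemma 2 and (5) give

$$\begin{aligned}\sum_{s:w_s=w}(\mu^*(c_s)-y_s)&\le1+T(\mu^*(c_t)+r_k)-S_w(t)\\&\le2b_B(t)+T\big(6r_k+(5+\gamma)r_{j(t)}\big).\end{aligned} \tag{9}$$

This also holds when $T=0$.

Every earlier play $s$ of $w$ satisfies $r_{j(t)}\le r_k+r_{j(s)}$. This is clear if $j(t)\ge k$ or $j(t)=h$. Otherwise, the cell of level $j(t)+1$ containing $B$ is insolvent in round $t$. It was then insolvent in round $s$, so $j(s)\le j(t)$. Consequently, the terms in (9) that contain $T$ sum over all nodes to at most $(11+\gamma)\Phi+(5+\gamma)\Psi$.

It remains to sum the terms $2b_B(t)$. The root contributes at most $CF_0$. For any node $w=(B,i)$ with a played child, let $t'$ be the last round in which one of its children is played. Then $w$ is mature in round $t'$. Each subcell of $B$ carries two children, so the children together contribute at most $4r_w\tau_B(t')\le4r_wT_w(t')$. These bounds sum to at most $4\Phi$.

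Finally, $\mathrm{Reg}=\sum_t(\mu^*(c_t)-y_t)+\sum_t(\xi_t+\kappa_t)$. ∎

Individual cells may be insolvent, but their total effect is small.

*Lemma 4:* Outside an event of probability $2e^{-v}$, the event $\mathcal A_h$ implies $\Psi\le Cnr_h$.

*Proof:* Put $Y_B=\max_{w\in V_B}X_w^-$ and $Z_B=\sum_{w\in V_B}Z_w$. By (4), a cell $B\in\mathcal P_k$ is insolvent on at most $(n/F_k)(Y_B+Z_B-F_kr_k^{d_C})_+$ of its visits. Hence

$$\Psi\le nr_h+\frac1\rho\sum_{k=1}^h\frac n{F_k}\sum_{B\in\mathcal P_k}r_k\big(Y_B+Z_B-F_kr_k^{d_C}\big)_+. \tag{10}$$

The first term of $F_k$ ensures that

$$\Sigma:=\sum_{k\le h}\frac{nM_k(1+h-k)}{F_k}\le Cnr_H\sum_{k\le H}\rho^{(H-k)d_C/2}(1+H-k)\le Cnr_H.$$

Call a level $k$ *fine* if $J_{k,h}=r_k/r_h$, and *coarse* otherwise.

At a fine level, $F_k\ge(u_h+r_k\zeta_k)/r_h$. By (7), the terms $Z_B$ of all fine levels contribute at most $nr_h\sum_k\theta_k\le nr_h$ to the double sum in (10). Apply Lemma 1 to all sets $V_B$ of fine levels, with weights $n/F_k\le nr_h/u_h$. It shows that the terms $Y_B$ contribute at most $C(\Sigma+nr_h)$.

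At a coarse level, $F_kr_k^{d_C}\ge u_h/r_k+\zeta_k$, while $Z_B\le\zeta_k$. Apply Lemma 1 to the single set formed by all $V_B$ of coarse levels, which has at most $hM_h$ nodes. It gives $r_kY_B\le u_h+C(1+h)$ for all these cells. Coarseness means $r_k^{-d_C}<r_k/r_h$, which implies $1+h\le C(1+h-k)$. The coarse levels therefore contribute at most $C\Sigma$. ∎

*Theorem 1 (Regret Bound):* Under Assumptions 1–3, for every specification and every $h\le H$, Algorithm 1 satisfies

$$\mathbb P\big(\mathcal A_h\cap\{\mathrm{Reg}>C_1(nr_h+\Gamma)\}\big)\le e^{-u_h},$$

where $C_1$ depends only on $\rho,\nu_1,L_C,d_C,d,C_O$. In particular, it meets the specification with factor $C_1(1+\Gamma/(nr_H))$.

*Proof:* Work on $\mathcal A_h$. By the exponential Markov inequality, $\sum_t\xi_t\le nr_h+v/(8r_h)$ except with probability $e^{-v}$. Lemmas 3 and 4, with (6) and (7), then give

$$\mathrm{Reg}\le A_0\Phi+C(nr_h+F_0+F_h). \tag{11}$$

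We next bound $\Phi$. Rounds with $r_{w_t}\le r_{j(t)}$ contribute at most $\Psi$. Rounds with $\Delta(o_t,c_t)\ge2A_0r_{w_t}$ contribute at most $\mathrm{Reg}/(2A_0)$.

In every other round, the played node $w=(B,i)$ has level $k<j(t)$. It is also *near-optimal*, by which we mean that $k<h$ and $\Delta(o_w,c_B)\le Ar_k$. The near-optimal nodes form a deterministic set with at most $C_Or_k^{-d}$ members per cell of level $k$.

Consider the last such round $t$ for a given $w$, and put $T=T_w(t)$. If $w$ is immature, then $T<\tau_B(n)$. If it is mature and $T>0$, then Lemma 2 and (8) give

$$\mu^*(c_t)-(5+\gamma)\rho r_k\le I_w(t)\le\mu^*(c_t)+(3-\gamma)r_k+\frac{b_B(n)+X_w^++Z_w}T.$$

Since $\gamma-3-(5+\gamma)\rho=6-5\rho\ge1$, we get $r_kT\le b_B(n)+X_w^++Z_w$. In all cases, these rounds of $w$ contribute to $\Phi$ at most

$$r_k+r_k\tau_B(n)+b_B(n)+X_w^++Z_w.$$

We sum this over the near-optimal nodes.

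- By (6), the first three terms sum to at most $CC_O\sum_{k<h}r_k^{-d}(F_k+F_{k+1})\le CC_O\Gamma$.
- Lemma 1 for singletons with weights $1/r_w$ gives $\sum X_w^+\le C(C_O\Gamma+F_h)$, except with probability $e^{-v}$.
- By (7), $\sum Z_w\le\zeta_h\le CF_h$.

Thus $\Phi\le\mathrm{Reg}/(2A_0)+C(nr_h+F_h+C_O\Gamma)$. Combining this with (11) yields

$$\max\{\mathrm{Reg},\Phi\}\le C_*(nr_h+F_0+F_h+C_O\Gamma), \tag{12}$$

where $C_*$ depends only on $\rho,\nu_1,L_C,d_C$. The exceptional events have total probability at most $4e^{-v}=e^{-u_h}$. Since $F_k\le\nu_1^d\Gamma$, the theorem follows. ∎

### C. Optimality

Fix $d\ge0$ and any $\alpha\in(0,1]$ with $\alpha d<1$. The *interval model* has $\mathcal O=[0,1)$, $D_o(o,o')=|o-o'|^\alpha$, and the dyadic tree with midpoints as representatives. Its constants are $\nu_1=L_C=1$, $\rho=2^{-\alpha}$, and a sufficiently large $C_O=C_O(\alpha,d)$.

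Let $\beta=\alpha/(1-\alpha d)\ge\alpha$, so that $1/\beta=1/\alpha-d$. The base instance is

$$\mu_0(o,c)=\tfrac12-\eta o^\beta.$$

The shells $U_k=(\frac12r_{k+1}^{1/\beta},\frac12r_k^{1/\beta}]$ are disjoint, and the gap of $\mu_0$ on $U_k$ is at least $\eta2^{-\beta}\rho r_k$. Fix $\eta=\eta(\alpha,d)\le1/8$ so small that each $U_k$ contains at least $16r_k^{-d}$ disjoint intervals

$$I_x=\{o:|o-x|<(2\eta r_k)^{1/\alpha}\}.$$

For an integer $1\le m\le1/r_k$, split $\mathcal C$ into $m^{d_C}$ equal cubes $G$. The *core* $G'$ of $G$ is the concentric cube of half the side. Let $g_G:\mathcal C\to[-1,1]$ be $8m$-Lipschitz, equal to $1$ on $G'$, and equal to $-1$ outside the interior of $G$. Inserting a *bump* at $(G,x)$ means taking the pointwise maximum with

$$\tfrac12+\eta r_kg_G(c)-|o-x|^\alpha.$$

*Lemma 5:* A bump changes $\mu_0$ only on $I_x\times G$, and by at most $2\eta r_k$. Every instance with at most one bump per cube satisfies Assumptions 1–3. For contexts in the core of a cube with a bump at $x$, all actions outside $I_x$ have gap at least $\eta r_k$.

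*Proof:* The bump minus $\mu_0$ equals $\eta r_kg_G(c)+\eta o^\beta-|o-x|^\alpha$. If $o^\beta>r_k$, then $o>2x$, so $|o-x|^\alpha\ge o^\beta/2$ and the difference is negative. Otherwise the difference is at most $\eta r_k(g_G(c)+1)-|o-x|^\alpha$. This proves the first claim. The last claim follows because the optimum on the core is $\frac12+\eta r_k$.

The Lipschitz constant in $c$ is at most $8\eta mr_k\le1$. At each context, the instance is the maximum of at most two functions, each of which drops by at most $D_o$ from its own peak. Assumption 2 follows by considering the higher peak.

An action with gap at most $Ar_l$ satisfies $\eta o^\beta\le Ar_l$ or $|o-x|^\alpha\le Ar_l$. The level-$l$ midpoints have spacing $r_l^{1/\alpha}$, so $O(r_l^{-d})$ of them qualify. ∎

*Theorem 2 (Converse):* There are $c_0,C_2,n_0>0$, depending only on $\alpha,d,d_C$, with the following property. If $n\ge n_0$ and some possibly randomized algorithm meets a specification with factor $c_0$ in the interval model, then $\Gamma\le C_2nr_H$.

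*Proof:* We use independent uniform contexts and Bernoulli feedback. All means lie in $[1/4,3/4]$, so a change of at most $2\eta r_k$ has Kullback–Leibler (KL) divergence at most $r_k^2$ per play. Put $\bar n=2^{-d_C}n$ and take $c_0<\eta2^{-d_C}/4$.

*Step 1: The first terms of (3).* Take $k=H$ and $m=\lfloor1/r_H\rfloor$, and let $\ell\ge16r_H^{-d}$ be the number of intervals in $U_H$. In each cube $G$, insert a bump at an independent uniformly chosen interval $I_{x_G}$. Use no perturbation.

Fix $G$ and the other bumps, and compare with the instance in which the bump of $G$ is deleted. The KL divergence of the history under that instance from the history with the bump, averaged over $x_G$, is at most $nr_H^2/(m^{d_C}\ell)$. Suppose $nr_H^{D+2}$ is below a sufficiently small constant. By Pinsker's inequality, the average total variation distance is then at most $1/16$.

Since $c_t$ is independent of the past,

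$$\mathbb P(o_t\in I_{x_G}\mid c_t\in G')\le\frac1\ell+\frac1{16}\le\frac18.$$

By Markov's inequality, with probability at least $1/2$ there are at most $\bar n/4$ rounds with a core context and an action in the correct interval. For large $n$, with probability at least $3/4$ there are at least $\bar n/2$ core contexts. So for some choice of bumps, $\mathrm{Reg}\ge\eta r_H\bar n/4>c_0nr_H$ with probability at least $1/4>e^{-2}$. This contradicts (2). Hence

$$r_H^{-D-1}\lesssim nr_H. \tag{13}$$

*Step 2: A rarely played patch.* Let $\mathbb P_0$ be the law under $\mu_0$ without perturbation. Let $\mathcal E$ be the event that the regret for $\mu_0$ is at most $c_0nr_H$, so $\mathbb P_0(\mathcal E)\ge1-e^{-2}$. Let $e_k$ be the expectation of $\mathbb I_{\mathcal E}$ times the regret incurred in $U_k$. The shells are disjoint, so

$$\sum_ke_k\le c_0nr_H. \tag{14}$$

Fix $k\le h\le H$. Put $J=J_{k,h}\ge1$ and $m=\lfloor J^{1/d_C}\rfloor\le1/r_k$. There are at least $2^{-d_C}Jr_k^{-d}$ disjoint patches $I_x\times G$, and each play in one of them costs $\gtrsim r_k$. So the number $T$ of plays in some patch satisfies

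$$\mathbb E_0[T\,\mathbb I_{\mathcal E}]\le T_0/8,\qquad T_0:=C_3e_kr_k^{d-1}/J,$$

where $C_3$ does not depend on $c_0$. By (14), $T_0\le C_3c_0n/J$. We take $c_0$ small enough that $T_0\le\bar n/(4J)$.

The number $V$ of contexts in the core of this patch is binomial with mean at least $\bar n/J\ge\bar nr_H$. By (13), this mean is large when $n\ge n_0$, so $V\ge\bar n/(2J)$ with probability at least $7/8$. The event

$$\mathcal E'=\{T\le T_0,\ V\ge\bar n/(2J)\}$$

therefore has $\mathbb P_0(\mathcal E')\ge1-e^{-2}-\frac18-\frac18>\frac12$.

Let $\mu_1$ have a single bump at this patch. On $\mathcal E'$, the regret for $\mu_1$ is at least $\eta r_k\bar n/(4J)>c_0nr_h$, because $r_k/J\ge r_h$.

*Step 3: Hiding the bump.* Suppose $T_0<1/\varphi_h(r_k)$. Let the true mean be $\mu_1$, but draw the feedback of the first $\lfloor T_0\rfloor$ plays of the patch with mean $\mu_0$. Then $|\kappa_t|\le r_k$ in those rounds and $\kappa_t=0$ otherwise, so $\mathcal A_h$ holds. The event $\mathcal E'$ has the same probability as under $\mathbb P_0$, which contradicts (2). Hence $1/\varphi_h(r_k)\le T_0$.

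Next, let $\widetilde{\mathbb P}$ use mean $\mu_1$ on the first $\lfloor T_0\rfloor$ plays of the patch and $\mu_0$ on all other plays. It gives $\mathcal E'$ the same probability as the unperturbed instance $\mu_1$, which is at most $e^{-u_h}$ by (2). The chain rule and the data-processing inequality give

$$T_0r_k^2\ge\mathrm{KL}(\mathbb P_0\,\|\,\widetilde{\mathbb P})\ge\frac{u_h}2-\ln2\ge\frac{u_h}8.$$

Together, these bounds give $N_{k,h}\le9T_0$, that is, $r_k^{1-d}N_{k,h}J_{k,h}\le9C_3e_k$. Maximize over $h$, sum over $k$, and apply (13) and (14). ∎

In the interval model, the two theorems give a dichotomy for $n\ge n_0$. If $\Gamma\le C_2nr_H$, Algorithm 1 meets the specification with the constant factor $C_1(1+C_2)$. Otherwise, no algorithm meets it with factor $c_0$.

## V. Explicit Rates and Comparison

### A. Known Confidence and Budget

For $z\ge1$ and $x\in[0,1]$, define

$$p(z)=\max\Big\{z,\frac{z+2d_C}{1+d_C}\Big\},\qquad f_z(x)=\begin{cases}x^{1/z},&z>2,\\\sqrt{x\ln(e/x)},&z=2,\\x^{(1+d_C)/(z+2d_C)},&z<2,\end{cases}$$

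with $f_z(0)=0$. Consider the terms $r_k^{1-z}J_{k,h}=\min\{r_k^{2-z}/r_h,\,r_k^{1-z-d_C}\}$ for $k\le h$. They increase geometrically until $r_k\asymp r_h^{1/(1+d_C)}$. After that they increase geometrically if $z>2$, stay constant if $z=2$, and decrease geometrically if $z<2$. Therefore

$$\max_{k\le h}r_k^{1-z}J_{k,h}\asymp r_h^{1-p(z)},\qquad\sum_{k\le h}r_k^{1-z}J_{k,h}\asymp r_h^{1-p(z)}(1+h)^{\mathbb I\{z=2\}}. \tag{15}$$

*Corollary 1 (Minimax Quantiles):* Let $1\le q<\infty$, $2\le u\le n$, and $0\le K\le n$ be known, and suppose $\sum_t|\kappa_t|^q\le K$. Put

$$\epsilon=n^{-1/(D+2)}+f_{d+2}(u/n)+f_{d+q}(K/n).$$

Under Assumptions 1–3, an algorithm that knows neither $d$ nor $C_O$ has $\mathrm{Reg}\lesssim n\epsilon$ with probability at least $1-e^{-u}$. In the interval model with $n\ge n_0$, every algorithm has $\mathrm{Reg}\gtrsim n\epsilon$ with probability greater than $e^{-u}$ in some such environment.

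*Proof:* Use $u_h=u$ and $\varphi_h(x)=x^q/K$ at all levels, where $K=0$ means no perturbation. By (15),

$$\frac\Gamma{nr_H}\asymp\frac{r_H^{-D-2}}n+\frac un\,r_H^{-d-2}(1+H)^{\mathbb I\{d=0\}}+\frac Kn\,r_H^{-p(d+q)}(1+H)^{\mathbb I\{d+q=2\}}.$$

This ratio exceeds $C_2$ when $r_H$ is a sufficiently small constant multiple of $\epsilon$, so Theorem 2 gives the lower bound. The ratio is below any prescribed constant when $r_H$ is a sufficiently large constant multiple of $\epsilon$.

It remains to select $H$ without knowing $d$. There are $\bar H=O(\ln n)$ depths with $r_H^{-d_C-2}\le n$. Replace $u$ by $u+\ln\bar H$. Since $d_C\ge1$, the preceding upper estimate is unaffected up to constants.

Among these depths, keep those with $F_0+F_H\le nr_H$. Run Algorithm 1 afresh for each of them, deepest first and always with horizon parameter $n$. End a run as soon as its observable sum $\Phi$ exceeds $3C_*nr_H$. If no depth remains, play arbitrarily.

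With probability at least $1-e^{-u}$, (11) and (12) hold with $h=H$ in all runs. By (11), each run has regret $\lesssim nr_H$. By (12), a run with $C_O\Gamma\le nr_H$ is never ended. Either $\epsilon\gtrsim1$ and the claim is trivial, or some depth with $r_H\asymp\epsilon$ satisfies $(C_O+2\nu_1^d)\Gamma\le nr_H$. That depth is kept and its run is never ended. The regret bounds of the runs then sum geometrically to $O(n\epsilon)$. ∎

### B. Unknown Confidence and Budget

*Corollary 2:* Fix $1\le q<\infty$ and $H$ with $r_H\ge n^{-1/(D+2)}$. Put $R=nr_H$ and $\Lambda=H+1$. Under Assumptions 1–3 with $d$ known, one algorithm has the following property for all $u\ge2$ and $K\ge0$. If $\sum_t|\kappa_t|^q\le K$, then with probability at least $1-e^{-u}$,

$$\mathrm{Reg}\lesssim R+n\Big(\frac{\Lambda u}R\Big)^{\frac1{d+1}}+n\Big(\frac{\Lambda K}R\Big)^{\frac1{p(d+q)-1}}.$$

Conversely, in the interval model with $n\ge n_0$, suppose an algorithm has unperturbed regret at most $c_0R$ with probability at least $1-e^{-2}$. If, for some $h\le H$, it has regret at most $c_0nr_h$ with probability at least $1-e^{-u}$ under budget $K$, then $u\lesssim Rr_h^{d+1}$ and $K\lesssim Rr_h^{p(d+q)-1}$.

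*Proof:* Take $u_h=2+Rr_h^{d+1}/\Lambda$ and $\varphi_h(x)=x^q/K_h$, with $K_h=Rr_h^{p(d+q)-1}/\Lambda$. By (15), $\Gamma\lesssim r_H^{-D-1}+\Lambda r_H^{-d-1}+R\lesssim R$. Apply Theorem 1 at the largest $h$ with $u_h\ge u$ and $K_h\ge K$. If there is none, the claimed bound is $\gtrsim n$.

For the converse, specify $(u,K)$ at level $h$, and confidence parameter $2$ with no perturbation at the other levels. Then apply Theorem 2 and (15). ∎

### C. Comparison

Corollary 1 with $K=0$ and $u=2+\ln n$ gives expected regret $O(n^{1-1/(D+2)})$, with no logarithmic factor. This improves (1) polynomially whenever the exponent in (1) is larger. For some parameters that exponent is smaller: $d_C=8$, $d=1$, $s=0$ give $43/48<10/11$. In such cases (1) conflicts with the lower bounds of [4] and [5] and cannot hold uniformly over instances.

The optimal order of regret survives much stronger demands. For $d>0$, it holds with failure probability $\exp(-n^{d_C/(D+2)})$. For $d>1$, it withstands an $\ell_1$ budget $n^{(d_C+1)/(D+2)}$, whereas the per-cell bound of Section I allows $n^{1/(D+2)}$.

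Table I evaluates the formulas at the dimensions used in the experiments of [1]. Its entries are computed exponents, not simulation results.

**TABLE I. Regret Exponents for $d_C=8$, $d=1$, $q=1$**

| Requirement | Per-cell bounds of Section I | Corollary 1 |
|---|---|---|
| $u=n^{0.5}$, $K=0$ | 0.955 | 0.909 |
| $u=n^{0.9}$, $K=0$ | 0.991 | 0.967 |
| $u=2$, $K=n^{0.5}$ | 0.950 | 0.909 |
| $u=2$, $K=n^{0.9}$ | 0.990 | 0.950 |

## VI. Conclusion and Discussion

The sum (3) determines, up to constants, which guarantees on confidence and perturbed feedback a contextual tree bandit can offer together. In this sum, a failure probability $e^{-u}$ has the same price as a budget $\sum_t\kappa_t^2\le u$.

Theorem 1 also covers one form of the changing ocean raised in [1]. Suppose the mean in round $t$ is uniformly within $\bar\kappa_t$ of a fixed $\mu$, with $\sum_t\varphi_h(\bar\kappa_t)\le1$. The regret against the moving optimum then exceeds $\mathrm{Reg}$ by at most $2\sum_t\bar\kappa_t\lesssim nr_h+\Gamma$.

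The horizon and the smoothness constants must be known, and our constants grow exponentially with $d_C$. The converse covers every pair $(d_C,d)$, but it is proved for the interval model and for perturbations that may depend on the current action. Particular trees, particular context laws, or adversaries who must commit before the action may permit smaller regret.
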